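\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\ip}[2]{\left\langle #1,\, #2 \right\rangle}
\newcommand{\xstar}{x^{\star}}
\newcommand{\Fstar}{F^{\star}}
\newcommand{\xbar}{\overline{x}}
\newcommand{\tmsg}{\overline{\tau}^{\mathrm{msg}}}
\newcommand{\tproc}{\overline{\tau}^{\mathrm{proc}}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ddt}{\frac{d}{dt}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Worst-Case Error of Asynchronous Gradient-Push\\ under Drifting Update Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the error that remains when Asynchronous Gradient-Push is run with a small constant step-size on smooth strongly convex objectives. Suppose that the agents' update rates differ by at most a factor $\tau$. If the rates are steady, the excess loss is at most $(\tau-1)\Gamma$, where $\Gamma$ measures how much the local objectives disagree. Bounded delays, however, also allow the rates to drift, and we show that drift is far more costly. The worst-case excess loss is then $\kappa^{(\tau-1)/(\tau+1)+o(1)}\,\Gamma$, where $\kappa$ is the condition number. The best previous bounds for time-varying weights are linear in $\kappa$. We also show that this growth needs room: in dimension $d$ the excess loss is bounded independently of $\kappa$, and its worst case is exponential in $d$. Both lower bounds hold on periodic schedules in which all agents have the same long-run rate. Averaging the iterates restores the bound $(\tau-1)\Gamma$ on every schedule.
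\end{abstract}

\section{Introduction}

We consider $n$ agents that cooperate to solve
\begin{equation}\label{eq:problem}
\operatorname*{minimize}_{x\in\R^d}\quad F(x):=\sum_{i=1}^n f_i(x),
\end{equation}
where agent $i$ alone can evaluate the gradient of $f_i$. In the Asynchronous Gradient-Push (AGP) method of Assran and Rabbat~\cite{AR}, each agent alternates between a local gradient step and a push-sum exchange, and never waits for the others. Fast agents take more steps, so the method is biased. In~\cite{AR} the bias is described by a \emph{re-weighted objective} $F_K$, in which each $f_i$ is weighted by the total step-size that agent $i$ has used in the first $K$ iterations.

\subsection{Drifting Update Rates}

A fixed re-weighting does little harm. Let $\xstar$ and $\Fstar$ be the minimizer and the minimum of~\eqref{eq:problem}, and let
\[
\Gamma:=\Fstar-\sum_{i=1}^n\min f_i
\]
be the usual measure of heterogeneity~\cite{Li,Cho}. Shift each $f_i$ so that its minimum is $0$. If $x_p$ minimizes $F_p:=\sum_ip_if_i$ with $p_i\in[1,\tau]$, then $F(x_p)\le F_p(x_p)\le F_p(\xstar)\le\tau\Gamma$. Hence
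\begin{equation}\label{eq:static}
F(x_p)-\Fstar\le(\tau-1)\Gamma,
\end{equation}
whatever the dimension and the conditioning.

The model in~\cite{AR} only bounds the time between an agent's updates. An agent can be fast for a while and then slow, and the iterates then pursue a succession of re-weighted objectives. Each of these has a good minimizer. We ask whether the pursuit can nevertheless carry the iterates to points that are much worse than all of those minimizers, and if so, how much worse.

\subsection{Related Work}

\subsubsection*{Bias from Unequal Update Rates}
AGP builds on push-sum~\cite{Kempe} and subgradient-push~\cite{NO}. Later methods remove its bias by exchanging counters~\cite{AsySPA,SOP} or by tracking gradients~\cite{Tian,APPG}. Our subject is the unmodified method. For fixed weights, the same bias is studied in federated averaging~\cite{FedNova} and in asynchronous SGD~\cite{Mahran}, and the possible locations of the minimizer of a sum are described in~\cite{ZGH}.

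For weights that change during the run, the closest result we know is by Cho, Wang and Joshi~\cite[Theorem~3.1]{Cho}. They bound the non-vanishing error of federated averaging by $\frac83\kappa\Gamma(\widetilde\rho/\overline\rho-1)$, where $\widetilde\rho/\overline\rho$ measures the skew in client selection. Under arbitrary delays, \cite{Mishchenko} bounds the squared gradient norm up to a heterogeneity term, and passing to function values again costs a factor $1/\mu$. We know of no earlier bound for drifting weights that is sublinear in $\kappa$, and of no lower bound that separates drifting from fixed weights. Describing an asynchronous iteration by a flow with time-varying rates is classical~\cite{Borkar,PL}.

\subsubsection*{Last Iterates}
We borrow several ideas from the analysis of last iterates. Shamir and Zhang~\cite{SZ} use earlier iterates as comparison points, and Zamani and Glineur~\cite{ZG} sharpen this by using their convex combinations. Attia \textit{et al.}~\cite{Attia} obtain in this way an upper bound for SGD that loses a small power of the horizon. Harvey \textit{et al.}~\cite{Harvey} prove lower bounds by exciting a fresh coordinate at each step, and Koren and Segal~\cite{KS} ask what happens in fixed dimension. These works concern noise or nonsmoothness, and their effects vanish with the step-size. The effect studied here does not. The Moreau envelope is used as a potential in~\cite{DD}, with a fixed parameter. Our dimension bound is in the spirit of the theory of self-contracted curves~\cite{Daniilidis}, and it uses a perturbed form of Rankin's bound on obtuse families of vectors~\cite{Rankin}.

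\subsection{Contributions and Paper Organization}

We show that the worst-case excess loss of AGP, in units of $\Gamma$, is $\kappa^{\gamma+o(1)}$ with
\begin{equation}\label{eq:gamma}
\gamma:=\frac{\tau-1}{\tau+1}.
\end{equation}
For example, if no agent is ever more than twice as fast as another, the exponent is $1/3$. In dimension $d$, with no restriction on $\kappa$, the worst case lies between $\tau^d-1$ and $\tau^{37\tau d}-1$. Taken together, these results show that for each fixed $\tau>1$ the logarithm of the worst case is of order $\min\{\log\kappa,d\}$. The graph and the message delays play no role. We also show that under drift the iterates need not approach the minimizer of $F_K$, which corrects a statement in~\cite{AR}.

Sec.~\ref{sec:model} gives the model, and Sec.~\ref{sec:flow} reduces AGP to a flow. Sec.~\ref{sec:main} states the main results, Sec.~\ref{sec:analysis} proves them, and Sec.~\ref{sec:conclusion} lists what remains open.

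\section{System Model}\label{sec:model}

\subsection{Objectives}

\begin{assumption}[Convexity and Smoothness]\label{ass:obj}
Each $f_i:\R^d\to\R$ is $\mu$-strongly convex and has an $M$-Lipschitz gradient. We write $\kappa:=M/\mu$.
\end{assumption}

\subsection{Communication}

At time-index $k=0,1,\ldots$, we set $\delta_i[k]=1$ if agent $i$ is active and $\delta_i[k]=0$ otherwise. Agent $i$ holds a vector $x_i[k]$ and a weight $y_i[k]$, with $y_i[0]=1$. Its estimate is $z_i[k]=x_i[k]/y_i[k]$. An active agent subtracts $\alpha\nabla f_i(z_i[k])$ from $x_i[k]$ and then divides $(x_i,y_i)$ equally among its out-neighbours, itself included. Its own share is available at once. An inactive agent keeps what it has.

\begin{assumption}[Connectivity and Delays]\label{ass:comm}
The communication graph is fixed and strongly connected. Each message is added to the state of its recipient after a delay of at most $\tmsg$ time-indices.
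\end{assumption}

As in~\cite{AR}, messages in transit are stored at virtual agents, which start empty. Stacking all states as rows gives
\begin{equation}\label{eq:agp}
\bm x[k+1]=\bm P[k]\big(\bm x[k]-\alpha\bm G[k]\big),\qquad y[k+1]=\bm P[k]y[k],
\end{equation}
where $\bm P[k]$ is column stochastic. Row $i$ of $\bm G[k]$ is $\delta_i[k]\nabla f_i(z_i[k])$, and its virtual rows are zero. We write $\xbar[k]$ for the sum of the rows of $\bm x[k]$ divided by $n$.

\subsection{Update Rates}

Fix $\tau>1$. A \emph{profile} is a measurable map $p:[0,\infty)\to[1,\tau]^n$, and $p_i(t)$ is the speed of agent $i$. One time-index corresponds to $\Delta:=\alpha/(n\tau)$ units of time.

\begin{definition}[Rate ratio]\label{def:ratio}
A schedule $(\delta_i[k])$ \emph{follows} the profile $p$ if, for all $i$ and $k$,
\[
e_i[k]:=\sum_{l<k}\delta_i[l]-\frac1{\tau\Delta}\int_0^{k\Delta}p_i(t)\,dt\quad\text{satisfies}\quad|e_i[k]|\le1 .
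\]
It has \emph{rate ratio} $\tau$ if it follows some profile.
\end{definition}

In such a schedule no agent is inactive for more than $2\tau$ consecutive time-indices. For integer $\tau$, the definition matches the processing-delay bound $\tproc=\tau$ of~\cite{AR} in the following sense. If every agent is active at $k=0$ and has gaps of at most $\tau$ between activations, take $p_i=\tau/(\text{length of the current gap})$. Conversely, every profile is followed by a schedule with gaps of at most $\lceil\tau\rceil$: let the number of updates of agent $i$ before index $k$ be $\lceil(\tau\Delta)^{-1}\int_0^{k\Delta}p_i\rceil$. Our lower bounds use these schedules. Time-indices at which no agent is active may be deleted from them.

\section{The Re-weighted Flow}\label{sec:flow}

The \emph{flow} with profile $p$ is the absolutely continuous solution of
\begin{equation}\label{eq:flow}
\dot x(t)=-\sum_{i=1}^np_i(t)\nabla f_i(x(t)).
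\end{equation}

\begin{theorem}[Uniform Tracking]\label{th:track}
Under Assumptions~\ref{ass:obj} and~\ref{ass:comm}, there are $\alpha_0,C>0$ and $q\in(0,1)$ with the following property. If $\alpha\le\alpha_0$, the schedule follows $p$, and $x(0)=\xbar[0]$, then for all $i$ and $k$,
\[
\norm{z_i[k]-x(k\Delta)}+\norm{\xbar[k]-x(k\Delta)}\le C(\alpha+q^k).
\]
The constants depend only on the objectives, the initial points, $n$, $\tau$ and $\tmsg$.
\end{theorem}

The bound is uniform in time, so the long-run error of AGP can be read off from~\eqref{eq:flow}.

\section{Worst-Case Error of Asynchronous Gradient-Push}\label{sec:main}

\subsection{Formulation}

\begin{definition}[Asymptotic error]
For an instance $f=(f_1,\ldots,f_n)$, let
\[
\operatorname{err}_\tau(f):=\limsup_{\alpha\to0}\ \sup\ \limsup_{k\to\infty}\ \max_i\big(F(z_i[k])-\Fstar\big),
\]
where the supremum is over the schedules with rate ratio $\tau$ and the admissible message delays. Let $\Err(\tau,\kappa,d)$ be the supremum of $\operatorname{err}_\tau(f)/\Gamma$ over all $n$ and all instances with $\Gamma>0$, condition number at most $\kappa$ and dimension at most $d$. The value $\infty$ for $\kappa$ or $d$ removes that restriction.
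\end{definition}

The flows with a given initial point are uniformly bounded, and two flows with the same profile converge to each other (Sec.~\ref{sec:prelim}). Theorem~\ref{th:track} therefore gives
\begin{equation}\label{eq:reduction}
\operatorname{err}_\tau(f)=\sup_p\ \limsup_{t\to\infty}\big(F(x(t))-\Fstar\big).
\end{equation}
In particular, the error does not depend on the graph, the delays or the initial points.

\subsection{Main Results}

Assumptions~\ref{ass:obj} and~\ref{ass:comm} are in force throughout. We begin with what drift cannot spoil.

\begin{theorem}[Averages and Distances]\label{th:avg}
There is a constant $C$ such that, for all small $\alpha$, every schedule with rate ratio $\tau$ and every $i$,
\[
\limsup_{K\to\infty}\frac1K\sum_{k<K}F(z_i[k])-\Fstar\le(\tau-1)\Gamma+C\alpha,\qquad
\limsup_{k\to\infty}\norm{z_i[k]-\xstar}^2\le\frac{(\tau-1)\Gamma}{n\mu}+C\alpha .
\]
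If the schedule follows a constant profile, then also $\limsup_kF(z_i[k])-\Fstar\le(\tau-1)\Gamma+C\alpha$.
\end{theorem}

By convexity, the running average of an agent's estimates obeys the first bound. For the estimates themselves, the second bound and smoothness give $\operatorname{err}_\tau(f)\le\frac12(\tau-1)\kappa\Gamma$, which is the same linear dependence on $\kappa$ as in~\cite{Cho}. The true dependence is as follows. Call a profile \emph{balanced} if it is periodic and all the $p_i$ have the same integral over a period.

\begin{theorem}[Dependence on the Condition Number]\label{th:kappa}
Let $\gamma$ be given by~\eqref{eq:gamma}.
\begin{enumerate}
\item[(a)] Every instance satisfies $\operatorname{err}_\tau(f)\le\big((\tau+1)\kappa^\gamma-2\big)\Gamma$.
\item[(b)] For every $\epsilon\in(0,\gamma)$ there are $n$ and $c>0$ with the following property. For all large $\kappa$, some instance with $n$ agents, condition number at most $\kappa$ and dimension $O(\log\kappa)$ has $\operatorname{err}_\tau(f)\ge c\,\kappa^{\gamma-\epsilon}\,\Gamma>0$.
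\end{enumerate}
Hence $\Err(\tau,\kappa,\infty)=\kappa^{\gamma+o(1)}$ as $\kappa\to\infty$.
\end{theorem}

The dimension in part (b) grows like $\log\kappa$. The next result shows that it must.

\begin{theorem}[Dependence on the Dimension]\label{th:dim}
For every $d\ge1$,
\[
\tau^d-1\le\Err(\tau,\infty,d)\le\tau^{37\tau d}-1 .
\]
The lower bound uses $d+1$ agents.
\end{theorem}

Both lower bounds remain true when the supremum in~\eqref{eq:reduction} is restricted to balanced profiles.

\begin{corollary}[Joint Dependence]\label{cor:joint}
For every $\tau>1$ there are $c,C>0$ such that, whenever $\kappa\ge C$ and $d\ge C$,
\[
c\min\{\log\kappa,d\}\le\log\Err(\tau,\kappa,d)\le C\min\{\log\kappa,d\}.
\]
\end{corollary}

Theorem~\ref{th:avg} implies that the large errors occupy a small fraction of the time. They do, however, recur in every period, and each occurrence lasts a number of iterations of order $1/\alpha$.

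\begin{remark}[The re-weighted minimizer]
Theorem~4 of~\cite{AR} states that, for $\alpha=B/K^\theta$ with $\theta\in(0,1)$, the mean of $\norm{\xbar[k]-\xstar_K}^2$ over $k<K$ tends to $0$, where $\xstar_K$ minimizes $F_K$. This fails when the rates drift. Take $f_1=\frac12(x-1)^2$ and $f_2=\frac12(x+1)^2$, and let $p$ alternate between $(\tau,1)$ and $(1,\tau)$ on unit intervals. Then $K\Delta\to\infty$ and $\xstar_K\to0$. The flow $\dot x=-(\tau+1)x\pm(\tau-1)$ converges to a nonzero periodic orbit, so by Theorem~\ref{th:track} the mean square stays away from $0$. The gap is in the proof of Lemma~3 of~\cite{AR}, where the vector $v_K$ depends on the agent but is treated as common to all agents.
\end{remark}

\section{Analysis}\label{sec:analysis}

\subsection{Preliminaries}\label{sec:prelim}

In proving upper bounds we shift the objectives so that $\min f_i=0$. Then $\Fstar=\Gamma$ and $F\le F_p\le\tau F$. Convexity of $F_p$ gives, for every $v\in\R^d$ and almost every $t$,
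\begin{equation}\label{eq:basic}
\ip{\dot x}{x-v}\le F_p(v)-F_p(x)\le\tau F(v)-F(x).
\end{equation}
Strong convexity allows us to subtract $\frac{n\mu}2\norm{x-v}^2$ from the right side. Taking $v=\xstar$ and using $F(x)\ge\Gamma+\frac{n\mu}2\norm{x-\xstar}^2$, we obtain
\[
\ddt\tfrac12\norm{x-\xstar}^2\le(\tau-1)\Gamma-n\mu\norm{x-\xstar}^2 .
\]
Thus the flow is bounded uniformly in $p$. Integrating this inequality, and also~\eqref{eq:basic} with $v=\xstar$, gives
\begin{equation}\label{eq:avg}
\limsup_{t\to\infty}\norm{x(t)-\xstar}^2\le\frac{(\tau-1)\Gamma}{n\mu},\qquad
\limsup_{T\to\infty}\frac1T\int_0^TF(x(t))\,dt\le\tau\Gamma .
\end{equation}
If $\Gamma=0$ the error is zero, so we assume $\Gamma>0$ in the upper bounds. By strong monotonicity of $\nabla F_p$, the distance between two flows with the same profile decays at least like $e^{-n\mu t}$.

For lower bounds it is enough to produce one excursion from $\xstar$.

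\begin{lemma}\label{lem:repeat}
Suppose that some flow has $x(0)=\xstar$ and $x(T)=v$. For every $\omega>0$ there is a balanced profile whose flows satisfy $\limsup_tF(x(t))\ge F(v)-\omega$.
\end{lemma}
\begin{proof}
In each period, use the given profile $p$ for time $T$, then $(\tau+1-p_i)_i$ for time $T$, and then unit speeds for time $T'$. This profile is balanced. By~\eqref{eq:avg}, the flow eventually stays in a ball that does not depend on $T'$. Each late period therefore starts within $O(e^{-n\mu T'})$ of $\xstar$, and after time $T$ the flow is equally close to $v$. Take $T'$ large.
\end{proof}

\subsection{Proof of Theorems~\ref{th:track} and~\ref{th:avg}}

The constants $C$ and $c$ below do not depend on $\alpha$, $k$ or the schedule.

\emph{Consensus.} This step is standard; compare~\cite{NO,AR}. Let $B=n(\lceil2\tau\rceil+1+\tmsg)$. In $B$ time-indices, mass at any real or virtual agent can travel along a shortest path to any real agent and wait there. Each step of this route has weight at least $1/n$. So in a product of $B$ consecutive matrices $\bm P[k]$, all entries in the real rows are at least $n^{-B}$. Such a product contracts the $\ell_1$ norm of zero-sum vectors by the factor $1-n^{-B}$. Moreover $y_i[k]\ge n^{-B}$ for all $k$, where for $k<B$ we use the self-loops.

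The matrix $\bm u[k]=\bm x[k]-y[k]\xbar[k]^\top$ has zero column sums, and
\[
\bm u[k+1]=\bm P[k]\Big(\bm u[k]-\alpha\bm G[k]+\tfrac\alpha n\,y[k]\bm1^\top\bm G[k]\Big).
\]
Hence $\varepsilon_k:=\max_i\norm{z_i[k]-\xbar[k]}$ satisfies, for some $q\in(0,1)$,
\begin{equation}\label{eq:cons}
\varepsilon_k\le Cq^k+C\alpha\sum_{l<k}q^{k-l}\max_j\norm{\nabla f_j(z_j[l])}.
\end{equation}

\emph{Comparison with the flow.} Put $\widetilde x_k=x(k\Delta)-\frac\alpha n\sum_ie_i[k]\nabla f_i(x(k\Delta))$. The integral of $p_i$ over $[k\Delta,(k+1)\Delta]$ equals $\frac\alpha n(\delta_i[k]+e_i[k]-e_i[k+1])$. Since the flow is bounded,
\[
\widetilde x_{k+1}=\Phi_k(\widetilde x_k)+O(\alpha^2),\qquad\text{where}\quad\Phi_k(v):=v-\frac\alpha n\sum_i\delta_i[k]\nabla f_i(v).
\]
Summing the rows of~\eqref{eq:agp} gives $\norm{\xbar[k+1]-\Phi_k(\xbar[k])}\le\alpha M\varepsilon_k$. For $\alpha\le1/M$ the map $\Phi_k$ is nonexpansive, and it contracts by $1-\alpha\mu/n$ when some agent is active. That happens at least once in every $\lceil2\tau\rceil+1$ time-indices. So $D_k:=\norm{\xbar[k]-\widetilde x_k}$, which vanishes at $k=0$, satisfies
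\begin{equation}\label{eq:dk}
D_k\le C\alpha+C\alpha\sum_{l<k}(1-c\alpha)^{k-l}\varepsilon_l .
\end{equation}
The gradients in~\eqref{eq:cons} are at most $C(1+D_l+\varepsilon_l)$. Taking maxima over any finite horizon, we get $\max D\le C(1+\max\varepsilon)$ and $\max\varepsilon\le C+C\alpha(1+\max\varepsilon)$. For small $\alpha$, both sequences are therefore bounded. Now~\eqref{eq:cons} gives $\varepsilon_k\le C(q^k+\alpha)$, and then~\eqref{eq:dk} gives $D_k\le C\alpha$. This proves Theorem~\ref{th:track}.

Theorem~\ref{th:avg} follows from Theorem~\ref{th:track} and~\eqref{eq:avg}. For its last statement, note that a flow with constant profile $p$ converges to $x_p$, and apply~\eqref{eq:static}. \qed

\subsection{Proof of Theorem~\ref{th:kappa}(a)}

Let $E(\theta,x)=\min_v\{F(v)+\norm{x-v}^2/(2\theta)\}$ be the Moreau envelope of $F$, and let $\hat x$ be the minimizing point. The envelope is continuously differentiable, with
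\[
\nabla_xE=\frac{x-\hat x}\theta=\nabla F(\hat x),\qquad\partial_\theta E=-\frac{\norm{x-\hat x}^2}{2\theta^2}.
\]
In particular, $F(x)\ge F(\hat x)+\norm{x-\hat x}^2/\theta$ by convexity. Let the parameter shrink along the flow at the rate $\dot\theta=-(\tau+1)$. By~\eqref{eq:basic} with $v=\hat x$,
\begin{align*}
\theta\,\ddt E(\theta,x)&\le\tau F(\hat x)-F(x)+(\tau+1)\frac{\norm{x-\hat x}^2}{2\theta}\\
&\le(\tau-1)\Big(F(\hat x)+\frac{\norm{x-\hat x}^2}{2\theta}\Big)=(\tau-1)E(\theta,x).
\end{align*}
Thus $\theta^\gamma E(\theta,x)$ is non-increasing.

Start at any time $t$ with $\theta=1/(n\mu)$, and stop at the time $t'$ when $\theta=1/(nM)$. The difference $t'-t$ does not depend on $t$, and
\[
E\big(\tfrac1{nM},x(t')\big)\le\kappa^\gamma E\big(\tfrac1{n\mu},x(t)\big)\le\kappa^\gamma\Big(\Gamma+\frac{n\mu}2\norm{x(t)-\xstar}^2\Big).
\]
By~\eqref{eq:avg}, the upper limit of the right side is at most $\kappa^\gamma(\tau+1)\Gamma/2$.

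It remains to remove the envelope. For $\theta=1/(nM)$ and $g=\nabla F(\hat x)$, smoothness gives $F(x)\le F(\hat x)+\frac32\theta\norm g^2$ and $\frac12\theta\norm g^2\le F(\hat x)-\Gamma$. Hence
\[
F(x)-\Gamma\le2\big(F(\hat x)-\Gamma\big)+\theta\norm g^2=2\big(E(\theta,x)-\Gamma\big).
\]
The claim follows from~\eqref{eq:reduction}. \qed

\subsection{Proof of the Upper Bound in Theorem~\ref{th:dim}}

Each large increase of the loss forces the flow to move on a smaller scale, and in a direction that is nearly obtuse to all the earlier ones. There is room for only $O(d)$ such directions.

\begin{lemma}\label{lem:rank}
Let $b_1,\ldots,b_m\in\R^d$ be nonzero, with $\norm{b_{j+1}}\le\frac12\norm{b_j}$ and $\ip{b_i}{b_j}\le\frac12\norm{b_j}^2$ for $i<j$. Then $m\le4d$.
\end{lemma}
\begin{proof}
Write the Gram matrix of the vectors $b_j/\norm{b_j}$ as $I+A_+-A_-$, where $A_+$ and $A_-$ hold the positive and negative parts of the off-diagonal entries. We have $(A_+)_{ij}\le2^{-1-|i-j|}$, so the row sums of $A_+$ are at most $1$ and $\norm{A_+}\le1$. The Gram matrix is positive semidefinite, so the largest eigenvalue of $A_-$ is at most $2$. Since $A_-$ is symmetric with nonnegative entries, this eigenvalue equals $\norm{A_-}$. The Gram matrix therefore has norm at most $4$. Its trace is $m$ and its rank is at most $d$.
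\end{proof}

\begin{lemma}\label{lem:almost}
Let $\phi(t)=F(x(t))$ along a flow in $\R^d$, and let $\Theta=\tau(16\tau)^{\tau-1}$. Then $\phi(T)\le\Theta^{8d+1}\phi(s)$ for all $s<T$.
\end{lemma}
\begin{proof}
Suppose not. For $j=0,\ldots,8d+1$, let $\lambda_j=\Theta^j\phi(s)$, and let $t_j$ be the last time in $[s,T]$ at which $\phi=\lambda_j$. These times increase with $j$, and $\phi\ge\lambda_j$ on $[t_j,T]$. Put
\[
a_j=x(t_j)-x(T)\ne0,\qquad S(t)=\int_t^T\phi,\qquad S_j=S(t_j)\ge\lambda_j(T-t_j).
\]

\emph{The scales decrease.} Integrating~\eqref{eq:basic} over $[t,T]$ with $v=x(t)$ gives
\begin{equation}\label{eq:suffix}
\tfrac12\norm{x(T)-x(t)}^2\le\tau(T-t)\phi(t)-S(t).
\end{equation}
So $S(t)\le\tau(T-t)\phi(t)$, which says that $S(t)(T-t)^{-1/\tau}$ is non-increasing. Hence
\[
\Big(\frac{S_{j+1}}{S_j}\Big)^\tau\le\frac{T-t_{j+1}}{T-t_j}\le\frac{S_{j+1}/\lambda_{j+1}}{S_j/(\tau\lambda_j)}=\frac\tau\Theta\cdot\frac{S_{j+1}}{S_j}.
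\]
By the choice of $\Theta$ and by~\eqref{eq:suffix} at $t=t_j$,
\begin{equation}\label{eq:scales}
S_{j+1}\le\frac{S_j}{16\tau},\qquad\norm{a_j}^2\le2(\tau-1)S_j .
\end{equation}

\emph{The directions are nearly obtuse.} For $i<j$, integrate~\eqref{eq:basic} over $[t_j,T]$ with $v=x(t_i)$. Since $\tau/\Theta\le e^{-(\tau-1)}\le1/\tau$,
\[
\tfrac12\norm{a_i}^2-\tfrac12\norm{a_i-a_j}^2\le\tau\lambda_i(T-t_j)-S_j\le-\frac{\tau-1}\tau S_j .
\]
This has two consequences. First, $\ip{a_i}{a_j}\le\frac12\norm{a_j}^2$. Second, $\norm{a_j-a_{j+1}}^2\ge2\frac{\tau-1}\tau S_{j+1}$, so the longer of $a_j$ and $a_{j+1}$ has squared norm at least $\frac{\tau-1}{2\tau}S_{j+1}$.

For $m=0,\ldots,4d$, let $b_m$ be the longer of $a_{2m}$ and $a_{2m+1}$. By~\eqref{eq:scales},
\[
\norm{b_{m+1}}^2\le2(\tau-1)S_{2m+2}\le\frac{\tau-1}{8\tau}S_{2m+1}\le\frac14\norm{b_m}^2 .
\]
These $4d+1$ vectors contradict Lemma~\ref{lem:rank}.
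\end{proof}

By~\eqref{eq:avg}, $\liminf\phi\le\tau\Gamma$, so $\limsup\phi\le\tau\Theta^{8d+1}\Gamma$. Since $\tau-1\le\tau\log\tau$, we have $\Theta\le\tau^{4\tau}$ and $\tau\Theta^{8d+1}\le\tau^{37\tau d}$. Now apply~\eqref{eq:reduction}. \qed

\subsection{Proof of the Lower Bound in Theorem~\ref{th:dim}}

Both lower bounds use the following lemma, which makes a flow follow a prescribed path along the edges of a simplex. Each agent carries the loss at one vertex. We call a function \emph{regular} if it is convex, nonnegative and Lipschitz, and has a Lipschitz gradient. The flow~\eqref{eq:flow} is also defined for regular functions.

\begin{lemma}\label{lem:polygon}
Let $Y_0,\ldots,Y_N\in\R^N$ be affinely independent, let $1=\phi_0<\phi_1<\cdots<\phi_N$, and let $\epsilon\ge0$. For each $j=1,\ldots,N$, suppose we have a duration $T_j>0$, speeds $p^j\in[1,\tau]^{N+1}$, and an affine function $\ell_j$ with gradient $-(Y_j-Y_{j-1})/T_j$, such that
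\begin{equation}\label{eq:cert}
\ell_j(Y_l)\le p^j_l\phi_l\quad\text{for all }l,\qquad\ell_j(Y_l)\ge p^j_l\phi_l-\epsilon\quad\text{for }l\in\{j-1,j\}.
\end{equation}
Let $T=\sum_jT_j$, and let $Z(t)$ run from $Y_{j-1}$ to $Y_j$ at constant velocity during the $j$th interval, of length $T_j$.

Then for every $\omega>0$ there are regular functions $g_0,\ldots,g_N$ and a minimizer $X(0)$ of $g=\sum_lg_l$, with $g(X(0))\le1$, such that the following holds. The flow $X$ of these functions, with speeds $p^j$ on the $j$th interval, satisfies $\norm{X(t)-Z(t)}\le\sqrt{2\epsilon T}+\omega$ on $[0,T]$. If $\epsilon=0$, we can also require $g(X(T))\ge\phi_N-\omega$.
\end{lemma}
\begin{proof}
Let $\xi_0,\ldots,\xi_N$ be the barycentric coordinates of the simplex. Choose $R\ge1$ with $\ell_j(Y_l)\ge-R\phi_l$ for all $j$ and $l$, and let $h(u)=\max\{u,-Ru\}$. The Moreau envelope $h_\nu$ of $h$ with parameter $\nu$ is regular, and $h-R^2\nu/2\le h_\nu\le h$. Set $g_l=\phi_lh_\nu(\xi_l)$.

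Since $\sum_l\xi_l=1$, there is a $c>0$ such that
\[
g(v)\ge\sum_l\phi_l|\xi_l(v)|-O(\nu)\ge1+c\norm{v-Y_0}-O(\nu).
\]
Also $g(Y_0)\le1$. So $g$ has a minimizer $X(0)$, which lies within $O(\nu)$ of $Y_0$ and has $g(X(0))\le1$.

Consider the $j$th interval, and write $G=\sum_lp^j_lg_l$. For every $v$,
\[
\ell_j(v)=\sum_l\xi_l(v)\ell_j(Y_l)\le\sum_lp^j_l\phi_lh(\xi_l(v))\le G(v)+O(\nu).
\]
On the edge from $Y_{j-1}$ to $Y_j$, the second condition in~\eqref{eq:cert} gives $G\le\ell_j+\epsilon$. Since $\dot Z=-\nabla\ell_j$,
\[
\ddt\tfrac12\norm{X-Z}^2=\ip{\nabla\ell_j-\nabla G(X)}{X-Z}\le\big(G-\ell_j\big)(Z)-\big(G-\ell_j\big)(X)\le\epsilon+O(\nu).
\]
Integrate, and take $\nu$ small. If $\epsilon=0$, then $X(T)\to Y_N$ as $\nu\to0$. Also $g$ converges uniformly to the continuous function $\sum_l\phi_lh(\xi_l)$, which equals $\phi_N$ at $Y_N$.
\end{proof}

Now fix $\rho\in(1,\tau)$, and take $N=d$, $\phi_j=\rho^j$ and $Y_0=0$. Let $\mathbf e_1,\ldots,\mathbf e_d$ be the standard basis. Suppose that $Y_0,\ldots,Y_{j-1}$ are affinely independent and lie in the span of $\mathbf e_1,\ldots,\mathbf e_{j-1}$. Choose $c_j$ in that span with $\ip{c_j}{Y_l-Y_{j-1}}=\tau\phi_{j-1}$ for all $l<j-1$. For small $T_j$ there is a $\beta_j>0$ with
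\[
T_j\big(\norm{c_j}^2+\beta_j^2\big)=\tau\phi_{j-1}-\phi_j .
\]
Define
\[
Y_j=Y_{j-1}+T_j(c_j+\beta_j\mathbf e_j),\qquad\ell_j(v)=\tau\phi_{j-1}-\ip{c_j+\beta_j\mathbf e_j}{v-Y_{j-1}}.
\]
Then $\ell_j(Y_l)=0$ for $l<j-1$, $\ell_j(Y_{j-1})=\tau\phi_{j-1}$, and $\ell_j(Y_j)=\phi_j$. As $T_j\to0$ we have $Y_j\to Y_{j-1}$. By induction $\ell_i(Y_{j-1})\le\phi_{j-1}$ for $i<j$, so we can choose $T_j$ small enough that $\ell_i(Y_j)\le\phi_j$ for all $i<j$.

Thus~\eqref{eq:cert} holds with $\epsilon=0$, if during the $j$th interval agent $j-1$ has speed $\tau$ and all other agents have speed $1$. Apply Lemma~\ref{lem:polygon} and set $f_l=g_l+\frac\mu2\norm{\cdot-X(0)}^2$. Then $\xstar=X(0)$ and $\Gamma\le\Fstar\le1$. As $\mu\to0$, the flow of the $f_l$ from $\xstar$ converges to $X$ on $[0,T]$. For small $\mu$ it therefore reaches a point where $F-\Fstar\ge\rho^d-1-2\omega$. Apply Lemma~\ref{lem:repeat} and~\eqref{eq:reduction}, and let $\omega\to0$ and $\rho\to\tau$. \qed

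\subsection{Proof of Theorem~\ref{th:kappa}(b)}

The previous construction gives no useful control on $\kappa$. We now find a curve on which the loss grows with the exponent $\gamma$, and turn it into an amplifier whose condition number we do not estimate. We then connect many rescaled copies of one amplifier in series, so that this unknown condition number is paid only once.

Fix $\Lambda\ge5$, and put
\[
T=\Lambda-1,\qquad\phi(t)=(1-t/\Lambda)^{-\gamma},\qquad\sigma=\tfrac1{40}\sqrt{(\tau-1)\Lambda^\gamma}.
\]

\begin{lemma}[An extremal curve]\label{lem:curve}
For every $\eta\in(0,1)$ there is a $C^1$ curve $w:[0,T]\to L^2[0,T]$ with $w(0)=0$ such that, uniformly in $s,t\in[0,T]$,
\begin{equation}\label{eq:curve}
\phi(t)+\ip{\dot w(t)}{w(t)-w(s)}\le\tau\phi(s)+O(\eta).
\end{equation}
The implied constant depends only on $\tau$ and $\Lambda$. Moreover, there is a unit vector $b$ with $\ip b{w(t)}=0$ for $t\le T-3$ and $\ip b{w(t)}\ge7\sigma$ for $t\ge T-1$.
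\end{lemma}
\begin{proof}
Define the increasing functions
\[
a(r)=\sqrt{2(\tau-1)\phi(r)},\qquad\beta(r)=\frac{(1+\gamma)a(r)}{2(\Lambda-r)},\qquad Q(t)=\int_0^t\beta^2 .
\]
The identity $(1+\gamma)(\tau-1)=2\tau\gamma$ gives $a\beta=2\tau\phi'$ and $\beta^2=\tau\phi''$. Hence
\begin{equation}\label{eq:abq}
a(t)\beta(t)-Q(t)=\tau\phi'(t)+\tau\gamma/\Lambda .
\end{equation}
With $\psi(u)=\min\{u_+,1\}$, let
\[
w(t)(r)=a(r)\,\psi\Big(\frac{t-r}\eta\Big)-\beta(r)(t-r)_+ .
\]
So coordinate $r$ jumps up just after time $r$ and then drifts back. The derivative is
\[
\dot w(t)(r)=\eta^{-1}a(r)\bm1_{\{t-\eta<r<t\}}-\beta(r)\bm1_{\{r<t\}},
\]
which is continuous in $t$ as an element of $L^2$. Let $I_1$ and $I_2$ be the contributions of these two terms to the inner product in~\eqref{eq:curve}.

Suppose that $s\le t$. For $r\in(t-\eta,t)$ we have $(w(t)-w(s))(r)\le a(r)(t-r)/\eta$. So $I_1\le\frac12a(t)^2=(\tau-1)\phi(t)$. Direct integration and~\eqref{eq:abq} give
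\[
I_2=-\int_s^t(a\beta-Q)+O(\eta)\le\tau\phi(s)-\tau\phi(t)+O(\eta).
\]
Adding these bounds proves~\eqref{eq:curve} in this case.

Suppose that $s>t$. For $r<t$ we have $(w(t)-w(s))(r)\le(s-t)\beta(r)$, with equality when $r<t-\eta$ and a bounded deficit otherwise. So $I_1\le(s-t)a(t)\beta(t)$ and $I_2=-(s-t)Q(t)+O(\eta)$. By~\eqref{eq:abq} and the convexity of $\phi$,
\[
I_1+I_2\le\tau\phi(s)-\tau\phi(t)+\tau\gamma+O(\eta).
\]
This proves~\eqref{eq:curve}, because $\tau\gamma\le\tau-1\le(\tau-1)\phi(t)$.

Finally, let $b$ be the indicator of $[T-3,T-2]$. Clearly $\ip b{w(t)}=0$ for $t\le T-3$. For $t\ge T-1$ and $r\in[T-3,T-2]$, we have $t-r\ge\eta$ and $(t-r)/(\Lambda-r)\le\frac34$. Therefore
\[
w(t)(r)\ge\tfrac14a(r)\ge\tfrac14\sqrt{2(\tau-1)(\Lambda/4)^\gamma}\ge7\sigma.\qedhere
\]
\end{proof}

\begin{lemma}[An amplifier]\label{lem:amp}
There are regular functions $g_0,\ldots,g_N$ on some $\R^N$, a profile $p^\circ$ on $[0,T]$, and a vector $b$ with $\norm b\le1$, with the following properties. We have $\sum_l\nabla g_l(0)=0$ and $\sum_lg_l(0)\le1$. The flow $X$ with $X(0)=0$ satisfies
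\[
\ip b{X(t)}\le\sigma\quad\text{for }t\le T-3,\qquad\ip b{X(t)}\ge5\sigma\quad\text{for }t\ge T-1 .
\]
\end{lemma}
\begin{proof}
Fix $\epsilon>0$, and choose $\eta$ so that the error term in~\eqref{eq:curve} is at most $\epsilon/4$. For $j=0,\ldots,N$, let
\[
\phi_j=\phi(jT/N),\qquad Y_j=\big(w(jT/N),\,N^{-2}\mathbf e_j\big)\in L^2[0,T]\oplus\R^{N+1}.
\]
These points are affinely independent, and we identify their affine hull isometrically with $\R^N$. Let $T_j=T/N$ and $V_j=(Y_j-Y_{j-1})/T_j$. As $N\to\infty$, we have $V_j=(\dot w(jT/N),0)+o(1)$ uniformly in $j$. Put
\[
\ell_j(v)=\phi_j-\ip{V_j}{v-Y_j}-\epsilon/2 .
\]
For large $N$, \eqref{eq:curve} gives $\ell_j(Y_l)\le\tau\phi_l$ for all $l$. For $l\in\{j-1,j\}$ we have $\ell_j(Y_l)=\phi_l-\epsilon/2+o(1)$. So~\eqref{eq:cert} holds if agents $j-1$ and $j$ have speed $1$ and all others have speed $\tau$.

Lemma~\ref{lem:polygon} now gives a flow that is uniformly as close to $(w,0)$ as we wish, provided that $\epsilon$ and $\omega$ are small and $N$ is large. Move the origin to $X(0)$, and replace the vector $(b,0)$ from Lemma~\ref{lem:curve} by its projection onto the directions of the affine hull.
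\end{proof}

\emph{Gating the amplifier.} Let $\chi(u)=\int_0^u\psi$, so that $\chi'=\psi$. Put $c_l=g_l(0)+\frac1{N+1}$, so that $1\le\sum_lc_l\le2$. The functions
\[
\hat g_l(v,u)=c_l\,\chi\Big(u+\frac{g_l(v)-g_l(0)}{c_l}\Big),\qquad(v,u)\in\R^N\times\R,
\]
are regular, and they have three properties.
\begin{enumerate}
\item[(G1)] If $u\ge2$, the argument of $\chi$ is at least $1$. Hence $\nabla_v\hat g_l=\nabla g_l(v)$ and $\hat g_l\ge c_l/2$.
\item[(G2)] At $v=0$ we have $\hat g_l=c_l\chi(u)$, $\nabla_v\hat g_l=\psi(u)\nabla g_l(0)$ and $\partial_u\hat g_l=c_l\psi(u)$.
\item[(G3)] Everywhere, $0\le\partial_u\hat g_l\le c_l$.
\end{enumerate}

\emph{The instance.} Set $W=\sigma^2/(18\tau)$. Choose an integer $J\ge2$, then $n=J(N+1)$, and then $\mu>0$, so that
\begin{equation}\label{eq:Jmu}
\tau T\Lambda^{1-J}\sum_l\sup\norm{\nabla g_l}\le\frac\sigma3,\qquad\mu n\tau T\max_t\norm{X(t)}\le\frac\sigma3 .
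\end{equation}
For an integer $L\ge1$, the variable is $x=(x_0,\ldots,x_L)\in(\R^N)^{L+1}$. We call $m\in\{0,\ldots,L\}$ a \emph{level}, and define
\[
v_m=(\Lambda/W)^{m/2}x_m,\qquad u_0=2,\qquad u_m=\ip b{v_{m-1}}/\sigma-2\quad(m\ge1).
\]
Thus each level opens the gate of the next. The agents form $J$ teams of $N+1$ members. Member $l$ of team $j$ has the objective
\[
f_{j,l}(x)=\frac\mu2\norm x^2+\sum_{\substack{0\le m\le L\\ m\equiv j\ (\mathrm{mod}\ J)}}W^m\,\hat g_l(v_m,u_m).
\]
The gradient of the $m$th summand is Lipschitz with constant $O(\Lambda^m+W\Lambda^{m-1}/\sigma^2)=O(\Lambda^m)$. So the condition number is at most $C_0\Lambda^L$, where $C_0$ does not depend on $L$. At $x=0$ we have $u_m=-2$ for all $m\ge1$. By (G2), $\nabla F(0)=0$ and $F(0)=\chi(2)\sum_lc_l\le3$. Hence $\xstar=0$ and $\Gamma\le\Fstar\le3$.

\emph{The profile.} For every $m\ge0$, define the local time $\vartheta_m=T-\Lambda^m(T-t)$. It runs from $0$ to $T$ as $t$ runs from $t_m:=T-T\Lambda^{-m}$ to $T$. Note that $\vartheta_m>T-1$ on $[t_{m+1},T]$. Team $m\bmod J$ uses the speeds $p^\circ(\vartheta_m)$ on $[t_m,t_{m+J-1})$, and all speeds not specified in this way equal $1$. In particular, the team of level $m\ge1$ has unit speeds on $[t_{m-1},t_m)$.

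Start the flow at $x=0$, and write $p_{m,l}$ for the speeds of the team of level $m$. In local time, \eqref{eq:flow} reads
\begin{equation}\label{eq:level}
\frac{dv_m}{d\vartheta_m}=-\sum_lp_{m,l}\nabla_v\hat g_l(v_m,u_m)-\zeta_mb-\mu_mv_m .
\end{equation}
Here $0\le\mu_m\le\mu n\tau$, $\zeta_L=0$, and for $m<L$,
\[
\zeta_m=\frac W\sigma\sum_lp_{m+1,l}\,\partial_u\hat g_l(v_{m+1},u_{m+1}).
\]
By (G3), $0\le\zeta_m\le2\tau W/\sigma=\sigma/9$.

\emph{A level rests until it starts.} On $[t_{m-1},t_m)$, the subspace $v_m=\cdots=v_L=0$ is invariant. Indeed, on this subspace the gates after level $m$ equal $-2$, so by (G2) the later levels contribute no gradient. Level $m$ has unit speeds, so its own term in~\eqref{eq:level} is $-\psi(u_m)\sum_l\nabla g_l(0)=0$. By induction, $v_m=0$ on $[0,t_m]$.

\emph{Each level opens the next.} We claim that $u_m\ge2$ on $[t_m,T]$ for every $m\le L$. This holds for $m=0$. Suppose that it holds for some $m<L$. By (G1), the first term in~\eqref{eq:level} is then $-\sum_lp_{m,l}\nabla g_l(v_m)$. We compare $v_m$ with $X(\vartheta_m)$. Both start at $0$, and $\sum_lp^\circ_l\nabla g_l$ is monotone, so only three effects can increase $\norm{v_m-X}$.
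\begin{itemize}
\item The speeds differ from $p^\circ$ only after $t_{m+J-1}$, which is a local duration of $T\Lambda^{1-J}$. By~\eqref{eq:Jmu}, this adds at most $\sigma/3$.
\item We have $\ip{-\mu_mv_m}{v_m-X}\le\mu_m\norm X\norm{v_m-X}$. By~\eqref{eq:Jmu}, this adds at most $\sigma/3$.
\item While $\vartheta_m\le T-3$ we have $v_{m+1}=0$. By (G2), $\zeta_m>0$ then requires $\ip b{v_m}>2\sigma>\ip bX$, and in that case the term $-\zeta_mb$ decreases the distance. In the last three units of local time, this term adds at most $3\cdot\sigma/9=\sigma/3$.
\end{itemize}
Hence $\norm{v_m-X}\le\sigma$ throughout. For $\vartheta_m\ge T-1$, Lemma~\ref{lem:amp} gives $\ip b{v_m}\ge4\sigma$, that is, $u_{m+1}\ge2$. This proves the claim.

\emph{The final loss.} At time $T$ we have $u_L\ge2$, so (G1) gives $F(x(T))\ge W^L/2$. By Lemma~\ref{lem:repeat} and~\eqref{eq:reduction}, $\operatorname{err}_\tau(f)\ge W^L/2-3$. When this bound is positive, $\Gamma>0$ by part (a), and we have shown that
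\begin{equation}\label{eq:final}
\frac{\operatorname{err}_\tau(f)}\Gamma\ge\frac{W^L}6-1,\qquad\kappa\le C_0\Lambda^L,\qquad d=N(L+1).
\end{equation}
Since $W=(\tau-1)\Lambda^\gamma/(28800\,\tau)$, we can fix $\Lambda$ so large that $W\ge\Lambda^{\gamma-\epsilon}$, where $\epsilon$ is now as in the theorem. This fixes $N$, $n$ and $C_0$. Given a large $\kappa$, take the largest $L$ with $C_0\Lambda^L\le\kappa$. \qed

\subsection{Proof of Corollary~\ref{cor:joint}}

The upper bound follows from Theorem~\ref{th:kappa}(a) and Theorem~\ref{th:dim}. For the lower bound, fix $\Lambda$ with $W>1$. Apply~\eqref{eq:final} with the largest $L$ that satisfies both $C_0\Lambda^L\le\kappa$ and $N(L+1)\le d$. \qed

\section{Conclusion}\label{sec:conclusion}

Steady differences in update rates cost AGP a constant multiple of the heterogeneity. Drifting rates can cost a power of the condition number, with exponent exactly $(\tau-1)/(\tau+1)$, until the loss saturates at a level exponential in the dimension. Equalizing the agents' total numbers of updates does not prevent this. Two simple measures do help. Reporting averaged iterates removes the effect, and limiting $\tau$, for example with the non-blocking barriers used in~\cite{AR}, lowers the exponent. Apart from Theorem~\ref{th:track}, the proofs use only the flow~\eqref{eq:flow}, so the bounds carry over to any method that tracks it.

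Several questions remain. We have not removed the $o(1)$ from the exponent in Theorem~\ref{th:kappa}, and we have not found the exact exponential rate in Theorem~\ref{th:dim}. Our hard instances are not quadratic, and their number of agents depends on $\epsilon$, so the exponents for least squares and for two agents may be smaller. Finally, we have treated only constant step-sizes. With step-sizes that decay according to local counters, the counters themselves change the effective speeds, and this case needs a separate analysis.

\begin{thebibliography}{99}\small
\bibitem{AR} M.~Assran and M.~Rabbat. Asynchronous gradient-push. arXiv:1803.08950. Theorem and lemma numbers refer to the arXiv version.
\bibitem{Attia} A.~Attia, M.~Schliserman, U.~Sherman, and T.~Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274, 2025.
\bibitem{Borkar} V.~S.~Borkar. Asynchronous stochastic approximations. \emph{SIAM J. Control Optim.}, 36(3), 1998.
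\bibitem{Cho} Y.~J.~Cho, J.~Wang, and G.~Joshi. Client selection in federated learning: Convergence analysis and power-of-choice selection strategies. arXiv:2010.01243, 2020.
\bibitem{Daniilidis} A.~Daniilidis, G.~David, E.~Durand-Cartagena, and A.~Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. \emph{J. Geom. Anal.}, 25, 2015.
\bibitem{DD} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 29(1), 2019.
\bibitem{Harvey} N.~Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. In \emph{COLT}, 2019.
\bibitem{Kempe} D.~Kempe, A.~Dobra, and J.~Gehrke. Gossip-based computation of aggregate information. In \emph{FOCS}, 2003.
\bibitem{KS} T.~Koren and S.~Segal. Open problem: Tight convergence of SGD in constant dimension. In \emph{COLT}, 2020.
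\bibitem{Li} X.~Li, K.~Huang, W.~Yang, S.~Wang, and Z.~Zhang. On the convergence of FedAvg on non-IID data. In \emph{ICLR}, 2020.
\bibitem{Mahran} A.~Mahran, A.~Maranjyan, and P.~Richt\'arik. Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity. arXiv:2605.13434, 2026.
\bibitem{Mishchenko} K.~Mishchenko, F.~Bach, M.~Even, and B.~Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. In \emph{NeurIPS}, 2022.
\bibitem{NO} A.~Nedi\'c and A.~Olshevsky. Distributed optimization over time-varying directed graphs. \emph{IEEE Trans. Autom. Control}, 60(3), 2015.
\bibitem{PL} S.~Perkins and D.~S.~Leslie. Asynchronous stochastic approximation with differential inclusions. \emph{Stochastic Systems}, 2(2), 2012.
\bibitem{Rankin} R.~A.~Rankin. The closest packing of spherical caps in $n$ dimensions. \emph{Proc. Glasgow Math. Assoc.}, 2, 1955.
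\bibitem{SZ} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In \emph{ICML}, 2013.
\bibitem{SOP} A.~Spiridonoff, A.~Olshevsky, and I.~Ch.~Paschalidis. Robust asynchronous stochastic gradient-push: Asymptotically optimal and network-independent performance for strongly convex functions. arXiv:1811.03982.
\bibitem{Tian} Y.~Tian, Y.~Sun, and G.~Scutari. Achieving linear convergence in distributed asynchronous multi-agent optimization. arXiv:1803.10359.
\bibitem{FedNova} J.~Wang, Q.~Liu, H.~Liang, G.~Joshi, and H.~V.~Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. In \emph{NeurIPS}, 2020.
\bibitem{ZG} M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
\bibitem{ZGH} M.~Zamani, F.~Glineur, and J.~M.~Hendrickx. On the set of possible minimizers of a sum of convex functions. arXiv:2403.05467, 2024.
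\bibitem{AsySPA} J.~Zhang and K.~You. AsySPA: An exact asynchronous algorithm for convex optimization over digraphs. arXiv:1808.04118.
\bibitem{APPG} J.~Zhang and K.~You. Fully asynchronous distributed optimization with linear convergence in directed networks. arXiv:1901.08215.
\end{thebibliography}

\end{document}
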